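# PARETO SOLUTIONS OF JOINTLY ORDERED SYSTEMS OF GENERALISED SET-VALUED QUASI-VARIATIONAL-LIKE INEQUALITIES

Claude

*Autonomous unpublished manuscript*

We study Peng's system of generalised set-valued quasi-variational-like inequalities when the range spaces are ordered jointly, by one variable convex cone in their product. For an arbitrary family of compact convex sets in locally convex spaces, we find a feasible point at which no group of indices has a Pareto improvement. We assume continuity conditions on the data, a closed graph for the cone and a convex hull condition on the kernels. The values of each single inequality must also lie in a metrisable compact convex subset of a locally convex space. No monotonicity, interior point or strictly positive functional is needed. Peng's existence theorem follows from the case in which every range space is the real line.

## 1. INTRODUCTION

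Vector variational inequalities go back to Giannessi [**8**]. A *weak* solution excludes values in $-\operatorname{int}C$, where $C$ is the ordering cone. A *Pareto* (or strong) solution excludes values in the larger set $-C\setminus\{0\}$.

Peng [**13**, Theorem 3.1] obtained weak solutions for a countable system of generalised set-valued quasi-variational-like inequalities on metrisable compact convex sets, each inequality having its own pointed cone with nonempty interior. Ansari, Chan and Yang [**1**], Peng and Yang [**15**] and Peng and Wan [**14**] obtained weak solutions for related systems of vector quasi-equilibrium problems. The existence of Pareto solutions was raised as a problem by Chen and Hou [**4**]. Fang and Huang [**7**] found such solutions under pseudomonotonicity, or under the assumption that the sets $\{x:\langle T(x),y-x\rangle\in-C\setminus\{0\}\}$ are open. Ceng, Lin and Yao [**3**] extended their work to variational-like inequalities. Another approach scalarises the problem by a strictly positive functional; see Gong [**9**] and Bigi, Capătă and Kassay [**2**]. For a fixed cone and a metrisable compact range, such a functional can be produced by the classical device of summing a series. This device is not available for uncountable systems, since a continuous function on $[-1,1]^I$ depends on only countably many coordinates.

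In this paper we prove the existence of Pareto solutions for systems of any cardinality. The cone may vary with the point and may couple all the inequalities, and the solution is stable against simultaneous deviations of any set of indices. Metrisability is required of the range of each single inequality, but not of the range of the system or of the underlying compact convex sets. The main result, Theorem 3.1, yields [**13**, Theorem 3.1] from its scalar case. It also gives Pareto solutions of continuous vector variational inequalities on arbitrary products of metrisable compact convex sets, for every convex cone mapping with closed graph in any Hausdorff topological vector space.

Our conditions on the cone and on the kernels differ from those of [**13**]. Examples show that the Pareto conclusion fails if either is replaced by its counterpart there, and that the metrisability condition cannot be dropped.

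## 2. PROBLEM STATEMENT AND PRELIMINARIES

All vector spaces are real, all topological spaces are Hausdorff, and cones contain $0$. We write $\operatorname{Co}$ for the convex hull.

Let $I$ be any nonempty index set. For $i\in I$, let $X_i$ be a nonempty compact convex subset of a locally convex space $E_i$, and let $Y_i$ be a topological vector space. Put $X=\prod_i X_i$, $E=\prod_i E_i$ and $Y=\prod_i Y_i$, and regard each $Y_i$ as a subspace of $Y$. Let
$$D_i:X\to2^{X_i},\qquad T_i:X\to2^{L(E_i,Y_i)},\qquad \eta_i:X_i\times X_i\to E_i$$
be given, where $L(E_i,Y_i)$ is the space of continuous linear operators. A point $x\in X$ is *feasible* if $x_i\in D_i(x)$ for all $i$.

Let $C:X\to2^Y$ have closed convex cones as values, and put $C_i(x)=C(x)\cap Y_i$. The *strict part* of a cone $K$ is $K^s=K\setminus(-K)$; it equals $K\setminus\{0\}$ when $K$ is pointed. For $S\subseteq I$, let $\langle v,\eta(y,x)\rangle_S\in Y$ have coordinates $\langle v_i,\eta_i(y_i,x_i)\rangle$ for $i\in S$ and $0$ for $i\notin S$.

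The *jointly ordered system* asks for a feasible $\overline x$ such that, for every nonempty $S\subseteq I$,
$$\forall y\in\prod_{i\in S}D_i(\overline x),\ \ \exists v\in\prod_{i\in S}T_i(\overline x):\quad \langle v,\eta(y,\overline x)\rangle_S\notin-C(\overline x)^s. \tag{2.1}$$
We call such a point a *Pareto solution*. The problem has the following special cases.

(i) If $C(x)=\prod_iC_i(x)$, then (2.1) is equivalent to requiring, for each $i$,
$$\forall y_i\in D_i(\overline x),\ \exists v_i\in T_i(\overline x):\quad\langle v_i,\eta_i(y_i,\overline x_i)\rangle\notin-C_i(\overline x)^s. \tag{2.2}$$
When $C_i(\overline x)\ne Y_i$, this implies
$$\forall y_i\in D_i(\overline x),\ \exists v_i\in T_i(\overline x):\quad\langle v_i,\eta_i(y_i,\overline x_i)\rangle\notin-\operatorname{int}C_i(\overline x), \tag{2.3}$$
which is the system of [**13**].

(ii) If $Y_i=\mathbb R$ and $C(x)\equiv\mathbb R_+^I$, then (2.1), (2.2) and (2.3) all describe the same system of scalar inequalities.

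(iii) If $I=\{1\}$, $D(x)\equiv X$, $\eta(y,x)=y-x$, $T$ is single-valued and $C$ is a fixed pointed cone, we obtain the strong vector variational inequality of [**4, 7**].

We now collect the definitions and lemmas used in Section 3.

**DEFINITION 2.1.** The *partial hull condition* holds at $i$ if, whenever $x$ is feasible, $y_1,\dots,y_n\in D_i(x)$ and $x_i\in\operatorname{Co}\{y_1,\dots,y_n\}$, we have
$$C_i(x)\cap\operatorname{Co}\{\langle v,\eta_i(y_j,x_i)\rangle: v\in T_i(x),\ 1\le j\le n\}\ne\emptyset .$$

**REMARK 2.1.** The condition holds if, for every convex combination $x_i=\sum_j\alpha_jy_j$, some $v\in T_i(x)$ satisfies $\langle v,\sum_j\alpha_j\eta_i(y_j,x_i)\rangle\in C_i(x)$. In case (ii), this is the generalised partial L-$\eta_i$-condition of [**13**]. In particular, the partial hull condition holds if $T_i$ has nonempty values, $\eta_i$ is affine in its first argument and $\eta_i(u,u)=0$ for all $u$.

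**DEFINITION 2.2.** A set-valued mapping $F$ is *upper semicontinuous* if $\{x:F(x)\subseteq U\}$ is open for every open $U$. It is *lower semicontinuous* if $\{x:F(x)\cap U\ne\emptyset\}$ is open for every open $U$. It has *open lower sections* if $\{x:y\in F(x)\}$ is open for every $y$. It is *closed on compact sets* if $x\mapsto F(x)\cap B$ has closed graph for every compact $B$.

On a compact domain, a mapping is upper semicontinuous with compact values exactly when its graph is compact.

Spaces of operators always carry the topology of uniform convergence on compact sets. The pairing is then continuous on $L(E_i,Y_i)\times B$ for every compact $B\subseteq E_i$. This topology is coarser than that of uniform convergence on bounded sets. It is also coarser than any topology making the pairing jointly continuous, which is the property of the $\sigma$-topology used in [**13**].

**LEMMA 2.1.** ([**6**].) *A set-valued mapping of a nonempty compact convex subset of a locally convex space into itself, with closed graph and nonempty convex values, has a fixed point.*

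**LEMMA 2.2.** ([**12**].) *A lower semicontinuous mapping from a compact space to a Banach space, with nonempty closed convex values, has a continuous selection through any given point of its graph.*

The next lemma is a form of the equilibrium theorem for abstract economies; compare [**16, 10**].

**LEMMA 2.3.** *For each $i\in I$, let $D_i$ be upper semicontinuous with nonempty closed convex values, and let $P_i:X\to2^{X_i}$ satisfy the following conditions.*

(i) *$x_i\notin\operatorname{Co}(D_i(x)\cap P_i(x))$ for every feasible $x$.*

(ii) *If $D_i(x)\cap P_i(x)\neq\emptyset$, there are an open neighbourhood $O$ of $x$ and a closed convex $B\subseteq X_i$ such that $\emptyset\ne D_i(x')\cap B\subseteq P_i(x')$ for all $x'\in O$.*

*Then some feasible $x$ satisfies $D_i(x)\cap P_i(x)=\emptyset$ for all $i$.*

PROOF: Suppose not. The feasible set is compact, so it is covered by finitely many closed sets $H_k\subseteq O_k$, $1\le k\le n$, where $(O_k,B_k)$ is as in (ii) for an index $i_k$.

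Fix $i$ and put $N_i=\{k:i_k=i\}$. Take a partition of unity $\varphi_0,(\varphi_k)_{k\in N_i}$ on $X$ subordinate to the sets $X\setminus\bigcup_{k\in N_i}H_k$ and $(O_k)_{k\in N_i}$. Let $\Phi_i(x)$ consist of all points
$$\varphi_0(x)y_0+\sum_{k\in N_i}\varphi_k(x)y_k,$$
where $y_0,y_k\in D_i(x)$, and $y_k\in B_k$ whenever $k\in N_i$ and $\varphi_k(x)>0$. This is a nonempty convex subset of $D_i(x)$. The graph of $\Phi_i$ is closed, because $X_i$ is compact and the graph of $D_i$ is closed.

By Lemma 2.1, $\prod_i\Phi_i$ has a fixed point $x$. It is feasible, so it lies in some $H_k$. For $i=i_k$ we have $\varphi_0(x)=0$, whence $x_i\in\operatorname{Co}(D_i(x)\cap P_i(x))$. This contradicts (i). □

For a compact convex set $Q=-Q$ in a locally convex space $F$, let $A(Q)$ be the closure of $\{p|_Q:p\in F^*\}$ in the supremum norm. Its elements are continuous, affine and odd. It is separable if $Q$ is metrisable. For a Banach space $A$, let $\mathcal C(X,A)$ be the Banach space of continuous mappings from $X$ to $A$.

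**LEMMA 2.4.** *Let $F$ and $Q$ be as above. Let $C:X\to2^F$ be closed on compact sets, with closed convex cones as values, and put*
$$\mathcal K=\{\xi\in\mathcal C(X,A(Q)):\ \xi(x)\ge0\text{ on }C(x)\cap Q\text{ for every }x\in X\}.$$
*If $x_0\in X$ and $z\in Q\setminus C(x_0)$, then $\xi(x_0)(z)<0$ for some $\xi\in\mathcal K$.*

PROOF: Let $C^+(x)$ be the closed convex cone of those $a\in A(Q)$ which are nonnegative on $C(x)\cap Q$. We show that $C^+$ is lower semicontinuous. Take $a\in C^+(x)$ and $\varepsilon>0$. By closedness and compactness, $a>-\varepsilon$ on $C(x')\cap Q$ for all $x'$ near $x$.

Suppose that $\operatorname{dist}(a,C^+(x'))>\varepsilon$ for such an $x'$. By the bipolar theorem, the unit ball of $A(Q)^*$ consists of the evaluations at points of $Q$. Separation therefore gives $q\in Q$ with $a(q)<-\varepsilon$ and $b(q)\ge0$ for all $b\in C^+(x')$. In particular, $p(q)\ge0$ for each $p\in F^*$ that is nonnegative on $C(x')$. Hence $q\in C(x')$, a contradiction.

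Now choose $p\in F^*$ nonnegative on $C(x_0)$ with $p(z)<0$. Lemma 2.2 gives a continuous selection $\xi$ of $C^+$ with $\xi(x_0)=p|_Q$. □

The last lemma is our substitute for a strictly positive functional, and is the main step of the paper. Let $(A_i)_{i\in I}$ be separable Banach spaces, regarded as subspaces of their $\ell_1$-sum $A$. Give $\Theta=\prod_i\mathcal C(X,A_i)$ the product topology. Taking coordinates maps $\mathcal C(X,A)$ continuously into $\Theta$.

Call $Z\subseteq\Theta\times X$ *invariant* if $(\theta,x)\in Z$ implies $((t_i\theta_i)_i,x)\in Z$ for all numbers $t_i>0$. For a closed invariant set, the same then holds with $t_i\ge0$.

**LEMMA 2.5.** *Let $\mathcal K$ be a closed convex cone in $\mathcal C(X,A)$, and let $Z^0\subseteq\Theta\times X$ be closed and invariant. Suppose that for each $\xi\in\mathcal K$ there is $x$ with $(\xi,x)\in Z^0$. For $(\theta,x)\in\Theta\times X$, let $G(\theta,x)$ be the closed convex cone in $A$ generated by*
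$$\{\xi(x):\xi\in\mathcal K\}\cup\{-\theta_i(x):i\in I\}.$$
*Then $G(\theta,x)$ is a linear subspace for some $(\theta,x)\in Z^0$.*

The alternative in Step 2 below is of the kind used for essential sets of fixed points [**11**]. The induction on cardinals in Step 3 is in the spirit of Davies [**5**].

PROOF: For $\omega\in\Theta\times X$, call $a\in G(\omega)$ *reversible* if $-a\in G(\omega)$. The reversible elements form a linear subspace. Since $-a=(w-a)-w$,
$$a,\ w-a\in G(\omega)\text{ and }w\text{ reversible}\ \Longrightarrow\ a\text{ reversible}. \tag{2.4}$$

For $J\subseteq I$ and $a\in A$, put $|a|_J=\sum_{i\notin J}\|a_i\|$. For $\sigma\in\prod_{i\in J}\mathcal C(X,A_i)$ and $\xi\in\mathcal K$, let $\sigma\oplus\xi\in\Theta$ agree with $\sigma$ on $J$ and with $\xi$ off $J$.

A *position* is a triple $\pi=(J,\sigma,Z)$, with $J$ and $\sigma$ as above and $Z\subseteq Z^0$ closed and invariant, such that
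$$\text{for each }\xi\in\mathcal K\text{ there is }x\in X\text{ with }(\sigma\oplus\xi,x)\in Z. \tag{2.5}$$
The *points* of $\pi$ are the pairs $(\theta,x)\in Z$ with $\theta|_J=\sigma$. We say that $\pi$ is *regular* if there is a constant $\gamma<\infty$ such that
$$\operatorname{dist}(-a,G(\omega))\le\gamma\,|a|_J\quad\text{for all points }\omega\text{ of }\pi\text{ and all }a\in G(\omega). \tag{2.6}$$
The position $(\emptyset,\emptyset,Z^0)$ is regular, with $\gamma=1$. It suffices to find a regular position with $J=I$. Such a position has a point $\omega$ by (2.5), and $G(\omega)$ is a subspace by (2.6).

A position $(J',\sigma',Z')$ *extends* $\pi$ if $J'\supseteq J$, $\sigma'|_J=\sigma$ and $Z'\subseteq Z$. Its points are then points of $\pi$.

The *limit* $(J,\sigma,Z)=(\bigcup J_\alpha,\bigcup\sigma_\alpha,\bigcap Z_\alpha)$ of an increasing chain of positions is a position. Indeed, given $\xi\in\mathcal K$, choose $x_\alpha$ with $(\sigma_\alpha\oplus\xi,x_\alpha)\in Z_\alpha$. Since $\sigma_\alpha\oplus\xi\to\sigma\oplus\xi$, any cluster point $x$ of $(x_\alpha)$ satisfies (2.5).

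Fix a countable dense subset of each $A_i$ containing $0$. Let $A^0$ be the set of finitely supported vectors with coordinates in these subsets. A *test* is a triple $\tau=(H,b,\varepsilon)$, where $H\subseteq I$, $b\in A^0$ and $\varepsilon>0$ is rational. Put
$$U_\tau=\{\omega\in\Theta\times X:\ |a-b|_H<\varepsilon\text{ for some }a\in G(\omega)\}.$$
This set is invariant. For $\omega=(\theta,x)\in U_\tau$, the element $a$ may be taken of the form
$$\zeta(x)-\sum_ic_i\theta_i(x), \tag{2.7}$$
with $\zeta\in\mathcal K$, $c_i\ge0$ and only finitely many $c_i$ nonzero. Since (2.7) is continuous in $(\theta,x)$, the set $U_\tau$ is open.

A position *passes* $\tau$ if, for each of its points $\omega\in U_\tau$, there is a reversible $a\in G(\omega)$ with $|a-b|_H<\varepsilon$. All its extensions then pass $\tau$. For $J\subseteq J'$, let $\mathcal T(J,J')$ be the set of tests $(J,b,\varepsilon)$ with $b$ supported in $J'\setminus J$. Its cardinality is at most $\operatorname{card}(J'\setminus J)+\aleph_0$.

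*Step 1. If $\pi=(J,\sigma,Z)$ is regular, and an extension $\pi'=(J',\sigma',Z')$ passes all tests in $\mathcal T(J,J')$, then $\pi'$ is regular.*

Let $\omega$ be a point of $\pi'$, let $a\in G(\omega)$, and let $\varepsilon>|a|_{J'}$ be rational. There is $b\in A^0$, supported in $J'\setminus J$, with $|a-b|_J<\varepsilon$. Hence there is a reversible $a'$ with $|a'-b|_J<\varepsilon$. Then $a-a'\in G(\omega)$ and $|a-a'|_J<2\varepsilon$. Since $G(\omega)+a'=G(\omega)$, inequality (2.6) for $\pi$ gives
$$\operatorname{dist}(-a,G(\omega))=\operatorname{dist}(a'-a,G(\omega))\le2\gamma\varepsilon .$$
Thus $\pi'$ is regular with constant $2\gamma$.

We now prove the following assertion for every infinite cardinal $\kappa$.

$(*_\kappa)$ *Let $\pi=(J,\sigma,Z)$ be regular. Let $I_0\subseteq I$ and a set $\mathcal T$ of tests both have cardinality at most $\kappa$. Then $\pi$ has a regular extension $(J',\sigma',Z')$ which passes all tests in $\mathcal T$ and satisfies $I_0\subseteq J'$ and $\operatorname{card}(J'\setminus J)\le\kappa$.*

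*Step 2. The case $\kappa=\aleph_0$.*

For $\xi\in\mathcal K$ and $r>0$, put
$$R(\xi,r)=\{\xi+\zeta:\zeta\in\mathcal K,\ \|\zeta\|<r\}.$$
If $\xi'\in R(\xi,r)$, then the closure of $R(\xi',r')$ lies in $R(\xi,r)$ for all small $r'$. Note also that each $\xi\in\mathcal K$ has only countably many nonzero coordinates, because $\xi(X)$ is separable.

We construct the following objects for $m\ge0$:

- sets $R_m=R(\xi_m,r_m)$ with $r_m\le2^{-m}$ and $\overline{R_{m+1}}\subseteq R_m$;
- decreasing closed invariant sets $Z_m$ such that, for each $\xi\in R_m$, there is $x$ with $(\sigma\oplus\xi,x)\in Z_m$.

Let $J_m$ be the union of $J\cup I_0$ and the supports of $\xi_0,\dots,\xi_m$. Then $J_m\setminus J$ is countable. Start with $R_0=R(0,1)$ and $Z_0=Z$. At each stage we treat one test. By a diagonal enumeration, we arrange that every test in $\mathcal T\cup\bigcup_m\mathcal T(J,J_m)$ is eventually treated. Let $\tau=(H,b,\varepsilon)$ be the test at stage $m$.

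*Case A: for each $\xi\in R_m$ there is $x$ with $(\sigma\oplus\xi,x)\in Z_m\setminus U_\tau$.* Put $Z_{m+1}=Z_m\setminus U_\tau$ and $\xi_{m+1}=\xi_m$, and take $r_{m+1}$ small.

*Case B: there is $\xi\in R_m$ such that every pair $(\sigma\oplus\xi,x)\in Z_m$ lies in $U_\tau$.* These pairs form a compact set. So there are finitely many expressions of the form (2.7),
$$a_k(\theta,x)=\zeta_k(x)-\sum_ic_{ki}\theta_i(x)\qquad(1\le k\le n),$$
such that the following holds for $\xi'=\xi$:
$$(\sigma\oplus\xi',x)\in Z_m\ \Longrightarrow\ \min_k|a_k(\sigma\oplus\xi',x)-b|_H<\varepsilon. \tag{2.8}$$
As $X$ is compact and $Z_m$ is closed, (2.8) holds for all $\xi'\in\mathcal K$ near $\xi$. Put
$$Z_{m+1}=Z_m,\qquad \xi_{m+1}=\xi+\delta(\zeta_1+\dots+\zeta_n).$$
Choose $\delta>0$, and then $r_{m+1}$, so small that $\overline{R_{m+1}}\subseteq R_m$ and (2.8) holds for all $\xi'\in R_{m+1}$.

This completes the construction. By completeness, $\xi_m$ converges to some $\xi^*\in\bigcap_mR_m$. Put
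$$J'=\bigcup_mJ_m,\qquad\theta^*=\sigma\oplus\xi^*,\qquad\sigma'=\theta^*|_{J'},\qquad Z'=\bigcap_mZ_m .$$
Both $\xi^*$ and $\theta^*$ vanish off $J'$.

We check that $\pi'=(J',\sigma',Z')$ is a position. Given $\zeta\in\mathcal K$, choose positive numbers $\delta_m\to0$ with $\xi^*+\delta_m\zeta\in R_m$, and points $x_m$ with
$$(\sigma\oplus(\xi^*+\delta_m\zeta),x_m)\in Z_m.$$
Multiply the coordinates outside $J'$ by $1/\delta_m$. The resulting pairs still lie in $Z_m$, and their first components converge to $\sigma'\oplus\zeta$. Hence $(\sigma'\oplus\zeta,x)\in Z'$ for any cluster point $x$ of $(x_m)$.

Next we check that $\pi'$ passes every treated test. In Case A we have $Z'\cap U_\tau=\emptyset$, so there is nothing to prove. In Case B, let $(\theta,x)$ be a point of $\pi'$. Multiplying the coordinates outside $J'$ by zero shows that $\omega^*=(\theta^*,x)$ belongs to $Z'$. Thus $\omega^*$ is a point of $\pi$, and $G(\omega^*)\subseteq G(\theta,x)$. The vector
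$$w=\xi^*(x)-\sum_{i\notin J}\theta_i^*(x)$$
belongs to $G(\omega^*)$ and has $|w|_J=0$. By (2.6) it is reversible. We draw three conclusions in $G(\omega^*)$.

- Since $\xi^*-\delta\zeta_k\in\mathcal K$, we have $w-\delta\zeta_k(x)\in G(\omega^*)$. So $\zeta_k(x)$ is reversible by (2.4).
- For $i\notin J$, we have $w+\theta_i^*(x)\in G(\omega^*)$. So $-\theta_i^*(x)$ is reversible by (2.4).
- For $i\in J$, we have $|\theta_i^*(x)|_J=0$. So $-\theta_i^*(x)$ is reversible by (2.6).

Therefore every $a_k(\omega^*)$ is reversible in $G(\omega^*)$, and hence in $G(\theta,x)$. By (2.8) with $\xi'=\xi^*$, one of them satisfies $|a_k(\omega^*)-b|_H<\varepsilon$. So $\pi'$ passes $\tau$.

Since $\mathcal T(J,J')=\bigcup_m\mathcal T(J,J_m)$, Step 1 shows that $\pi'$ is regular.

*Step 3. The case $\kappa>\aleph_0$.*

Assume the assertion for all smaller infinite cardinals. List the members of $I_0$ and $\mathcal T$ in a sequence of length at most $\kappa$. We define an increasing chain of regular positions $\pi_\alpha=(J_\alpha,\sigma_\alpha,Z_\alpha)$, $\alpha\le\kappa$, with $\pi_0=\pi$ and
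$$\operatorname{card}(J_\alpha\setminus J)\le\operatorname{card}\alpha+\aleph_0.$$

Given $\pi_\alpha$ with $\alpha<\kappa$, apply the assertion to it for the cardinal $\operatorname{card}\alpha+\aleph_0<\kappa$. This gives a regular extension $\pi_{\alpha+1}$ which passes all tests in $\mathcal T(J,J_\alpha)$, and which includes or passes the $\alpha$th listed item, if there is one.

At a limit ordinal $\alpha$, take the limit of the chain. It passes all tests in $\mathcal T(J,J_\alpha)=\bigcup_{\beta<\alpha}\mathcal T(J,J_\beta)$. So it is regular by Step 1, applied to $\pi$ and $\pi_\alpha$. This step uses only the constant of $\pi$, so the constants of the intermediate positions need not be bounded.

The position $\pi_\kappa$ proves $(*_\kappa)$. Finally, apply $(*_\kappa)$ to $(\emptyset,\emptyset,Z^0)$ with $I_0=I$ and $\kappa=\operatorname{card}I+\aleph_0$. □

## 3. EXISTENCE RESULTS

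Throughout this section, $I$ is arbitrary and each $X_i$ is a nonempty compact convex subset of a locally convex space $E_i$.

**THEOREM 3.1.** *For each $i\in I$, let $Y_i$ be locally convex, let $D_i:X\to2^{X_i}$ be upper semicontinuous with nonempty closed convex values, and let $T_i:X\to2^{L(E_i,Y_i)}$ be upper semicontinuous with nonempty compact values. Suppose that*

(i) *for each $i\in I$, one of the following holds:*

   (a) *$D_i$ has open lower sections and $\eta_i$ is continuous in its second argument;*

   (b) *$D_i$ is lower semicontinuous and $\eta_i$ is continuous;*

   (c) *$\eta_i\equiv0$;*

(ii) *for each $i\in I$, the set $\{\langle v,\eta_i(y,x_i)\rangle:x\in X,\ v\in T_i(x),\ y\in X_i\}$ lies in a metrisable compact convex set $Q_i\subseteq Y_i$;*

(iii) *$C:X\to2^Y$ has closed convex cones as values and is closed on compact sets;*

(iv) *the partial hull condition holds at each $i\in I$.*

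*Then the jointly ordered system (2.1) has a Pareto solution.*

PROOF: The set $\operatorname{Co}(Q_i\cup-Q_i)$ is a continuous image of $Q_i\times Q_i\times[0,1]$, so it is compact and metrisable. We may therefore assume that $Q_i=-Q_i$.

Put $Q=\prod_iQ_i$, $A_i=A(Q_i)$ and $A=A(Q)$. A continuous linear functional on $Y$ is a finite sum of functionals on the factors. Its supremum norm on $Q$ is the sum of their supremum norms on the sets $Q_i$. Hence $A$ is the $\ell_1$-sum of the separable spaces $A_i$, with $a(z)=\sum_ia_i(z_i)$. Let $\mathcal K$ be the closed convex cone of Lemma 2.4.

For $\theta\in\Theta$, $x\in X$ and $y\in X_i$, put
$$f_i(\theta,x,y)=\max_{v\in T_i(x)}\theta_i(x)\big(\langle v,\eta_i(y,x_i)\rangle\big).$$
Define
$$Z^0=\{(\theta,x):\ x\text{ is feasible, and }f_i(\theta,x,y)\ge0\text{ for all }i\in I\text{ and }y\in D_i(x)\}.$$
This set is invariant. We verify the other hypotheses of Lemma 2.5.

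The graph of $T_i$ is compact, the pairing is continuous over compact subsets of $E_i$, and evaluation is continuous on $A_i\times Q_i$. So $f_i$ is upper semicontinuous in $(\theta,x)$ for each fixed $y$. In case (b) it is upper semicontinuous in all three variables.

Suppose that $y\in D_i(x)$ and $f_i(\theta,x,y)<0$. This cannot occur in case (c). Take $B=\{y\}$ in case (a), and take for $B$ a small closed convex neighbourhood of $y$ in $X_i$ in case (b). Then, for all $(\theta',x')$ near $(\theta,x)$,
$$D_i(x')\cap B\neq\emptyset\qquad\text{and}\qquad f_i(\theta',x',y')<0\quad\text{for all }y'\in B. \tag{3.1}$$
Since the feasible set is closed, it follows that $Z^0$ is closed.

Fix $\xi\in\mathcal K$ and put $P_i(x)=\{y\in X_i:f_i(\xi,x,y)<0\}$. Condition (ii) of Lemma 2.3 follows from (3.1). To check its condition (i), suppose that $x$ is feasible and $x_i\in\operatorname{Co}\{y_1,\dots,y_n\}$ with $y_j\in D_i(x)\cap P_i(x)$. The affine function $\xi_i(x)$ is negative on the convex hull in Definition 2.1. By (iv), this hull meets $C(x)\cap Q$, contrary to $\xi\in\mathcal K$. Thus Lemma 2.3 applies and gives $x$ with $(\xi,x)\in Z^0$.

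By Lemma 2.5, there is $(\theta,\overline x)\in Z^0$ such that $G(\theta,\overline x)$ is a linear subspace. Let $S\subseteq I$ be nonempty, and let $y_i\in D_i(\overline x)$ for $i\in S$. Choose $v_i\in T_i(\overline x)$ attaining the maximum in $f_i(\theta,\overline x,y_i)$, and put $z=\langle v,\eta(y,\overline x)\rangle_S\in Q$. Then $\theta_i(\overline x)(z_i)\ge0$ for every $i\in I$.

Suppose that $z\in-C(\overline x)$. Every generator of $G(\theta,\overline x)$ is then nonpositive at $z$, and hence so is every element. As $G(\theta,\overline x)$ is a subspace, all its elements vanish at $z$. In particular, $\xi(\overline x)(z)=0$ for all $\xi\in\mathcal K$. Lemma 2.4 now gives $z\in C(\overline x)$. Therefore $z\notin-C(\overline x)^s$, which proves (2.1). □

**COROLLARY 3.2.** *For each $i\in I$, let $Y_i$ be a Fréchet space, let $D_i$ be upper and lower semicontinuous with nonempty closed convex values, let $T_i$ be upper semicontinuous with nonempty compact values, and let $\eta_i$ be continuous. If (iii) and (iv) of Theorem 3.1 hold, then (2.1) has a Pareto solution.*

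PROOF: The set in (ii) of Theorem 3.1 is compact. In a Fréchet space, its closed convex hull is compact and metrisable. □

The scalar case of Theorem 3.1 gives weak solutions.

**COROLLARY 3.3.** *Let $Y_i$ be arbitrary topological vector spaces. Let $D_i$ and $T_i$ be as in Theorem 3.1, and assume its condition (i). Suppose that, for each $i\in I$,*

(i) *each $C_i(x)\subseteq Y_i$ is a closed convex cone with nonempty interior, and $M_i(x)=Y_i\setminus(-\operatorname{int}C_i(x))$ has closed graph;*

(ii) *$x_i\notin\operatorname{Co}\{y\in X_i:\langle T_i(x),\eta_i(y,x_i)\rangle\subseteq-\operatorname{int}C_i(x)\}$ for all $x\in X$.*

*Then some feasible $\overline x$ satisfies (2.3) for every $i$.*

PROOF: Fix $i$. By (ii), $C_i(x)\ne Y_i$. By (i), the graph of $\operatorname{int}C_i$ is open. A partition of unity therefore gives a continuous selection $e(x)\in\operatorname{int}C_i(x)$. By compactness, there is a balanced neighbourhood $V$ of $0$ with $e(x)+V\subseteq C_i(x)$ for all $x$. Put
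$$\Lambda(x)=\{\lambda\in Y_i^*:\ \lambda\ge0\text{ on }C_i(x),\ \lambda(e(x))=1\}.$$
Separation from an open convex set shows that $\Lambda(x)\neq\emptyset$, and that
$$z\in-\operatorname{int}C_i(x)\iff\lambda(z)<0\text{ for all }\lambda\in\Lambda(x). \tag{3.2}$$

All the sets $\Lambda(x)$ lie in the weak\* compact polar $V^\circ$, and the pairing is continuous on $V^\circ\times Y_i$. A point of $\operatorname{int}C_i(x)$ belongs to $C_i(x')$ for all $x'$ near $x$, and such points are dense in $C_i(x)$. It follows that $\Lambda$ has compact graph. Hence
$$T_i'(x)=\{\lambda\circ v:\lambda\in\Lambda(x),\ v\in T_i(x)\}\subseteq L(E_i,\mathbb R)$$
also has compact graph.

In cases (b) and (c), put $\eta_i'=\eta_i$. In case (a), put $\eta_i'(y,u)=\eta_i(y,u)/c(y)$, where
$$c(y)=1+\max\{|\langle w,\eta_i(y,u)\rangle|:w\in T_i'(X),\ u\in X_i\}.$$
In every case the values $\langle w,\eta_i'(y,u)\rangle$ lie in a compact interval.

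Apply Theorem 3.1 to $D_i,T_i',\eta_i'$, with range spaces $\mathbb R$ and the cone $\mathbb R_+^I$. The partial hull condition follows from (ii) and (3.2). By (3.2) again, the solutions of this scalar system are exactly those of (2.3). □

**REMARK 3.1.** Under the hypotheses of [**13**, Theorem 3.1], $M_i$ is upper semicontinuous with closed values, so its graph is closed. The generalised partial L-$\eta_i$-condition gives (ii), because $\operatorname{int}C_i(x)$ is convex. Thus Corollary 3.3 contains that theorem, without countability of $I$ or metrisability of $X_i$. The corollary is included to establish this implication; for other results on weak solutions see [**1, 14, 15**].

**REMARK 3.2.** In case (a), which is the case treated in [**13**], the lower sections of $D_i$ are both open and closed. Since $X$ is connected, $D_i$ is then constant. Case (b) admits constraints that do depend on $x$.

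Because the cone in Theorem 3.1 need not be a product, we can also treat operators that act on all coordinates at once. No condition is then needed on their range space.

**THEOREM 3.4.** *Let $W$ be a topological vector space. Let $T:X\to2^{L(E,W)}$ be upper semicontinuous with nonempty compact values, and let $K:X\to2^W$ have closed graph and convex cones as values. Suppose that, for each $i\in I$,*

(i) *$D_i$ is upper and lower semicontinuous with nonempty closed convex values;*

(ii) *$\eta_i$ is continuous, is affine in its first argument, satisfies $\eta_i(u,u)=0$, and takes its values in a metrisable compact convex subset of $E_i$.*

*Then there is a feasible $\overline x$ such that*
$$\forall y\in\prod_iD_i(\overline x),\ \exists v\in T(\overline x):\quad\big\langle v,(\eta_i(y_i,\overline x_i))_{i\in I}\big\rangle\notin-K(\overline x)^s .$$

PROOF: The set $V=T(X)$ is compact. Adjoin a new index $0$, and let $X_0$ be the weak\* compact convex set of Radon probability measures on $V$. Put $Y_0=\{0\}$, $T_0\equiv\{0\}$, $\eta_0\equiv0$ and
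$$D_0(x,\rho)=\{\nu\in X_0:\nu(T(x))=1\}.$$
The values of $D_0$ are nonempty and convex. To see that its graph is closed, let $x_\alpha\to x$ and $\nu_\alpha\to\nu$ with $\nu_\alpha(T(x_\alpha))=1$. Every closed neighbourhood of $T(x)$ eventually contains $T(x_\alpha)$, and so has $\nu$-measure $1$. By regularity, $\nu(T(x))=1$.

For $i\in I$, keep $D_i$ and $\eta_i$, and take $Y_i=E_i$ and $T_i\equiv\{\mathrm{id}\}$. The product of the range spaces is then $E$. Define closed convex cones
$$C(x,\rho)=\{e\in E:\ \langle v,e\rangle\in K(x)\text{ for all }v\in\operatorname{supp}\rho\}.$$

We claim that $C$ is closed on compact sets. Let $(x_\alpha,\rho_\alpha,e_\alpha)\to(x,\rho,e)$, with all $e_\alpha$ in one compact set, and suppose that $\langle v,e\rangle\notin K(x)$ for some $v\in\operatorname{supp}\rho$. There is an open neighbourhood $O$ of $v$ in $V$ such that, eventually, $\langle v',e_\alpha\rangle\notin K(x_\alpha)$ for all $v'\in O$. Since $\rho(O)>0$, eventually $O$ meets $\operatorname{supp}\rho_\alpha$. Hence eventually $e_\alpha\notin C(x_\alpha,\rho_\alpha)$, which proves the claim.

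The partial hull condition holds by Remark 2.1. So Theorem 3.1 gives a Pareto solution $(\overline x,\overline\rho)$, and $\emptyset\ne\operatorname{supp}\overline\rho\subseteq T(\overline x)$. Let $y\in\prod_iD_i(\overline x)$ and $e=(\eta_i(y_i,\overline x_i))_i$. If $\langle v,e\rangle\in-K(\overline x)^s$ for all $v\in T(\overline x)$, then $e\in-C(\overline x,\overline\rho)^s$. This contradicts (2.1) with $S=I$. □

**COROLLARY 3.5.** *For each $i\in I$, let $D_i$ and $\eta_i$ be as in Theorem 3.4, and let $Y_i$ be any topological vector space. Let $T_i$ be upper semicontinuous with nonempty compact values, and let $C_i:X\to2^{Y_i}$ have closed graph and convex cones as values. Then some feasible $\overline x$ satisfies (2.2) for every $i$.*

PROOF: The natural mapping $\prod_iL(E_i,Y_i)\to L(E,Y)$ is continuous. Apply Theorem 3.4 with $W=Y$, $T=\prod_iT_i$ and $K=\prod_iC_i$, and consider those $y$ which differ from $\overline x$ in one coordinate. □

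**REMARK 3.3.** For $\eta_i(y,x)=y-x$, condition (ii) of Theorem 3.4 holds whenever $X_i$ is metrisable, since $X_i-X_i$ is then metrisable. Thus the strong vector variational inequality with a continuous operator and a closed pointed convex cone is solvable on every product of metrisable compact convex sets, for example on every cube $[0,1]^I$.

We finish with three examples. The first shows that metrisability cannot be dropped from (ii) of Theorem 3.1 or from (ii) of Theorem 3.4.

**EXAMPLE 3.1.** Let $\Gamma=\{0,1\}^{\mathbb N}$. Let $\mathcal M$ be the space of signed measures on $\Gamma$ with the weak\* topology, and let $\mathcal P\subseteq\mathcal M$ be the probability measures. Write $\Delta_n(t)$ for the cylinder of length $n$ containing $t$, and put $|\Delta_n(t)|=2^{-n}$. Define continuous functions on $\mathcal P\times\Gamma$ by
$$u(\mu,t)=\sum_{n\ge1}2^{-n}\big(\mu(\Delta_n(t))-4\cdot2^{-n}\big)^+,$$
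$$d(m,t)=\sum_{n\ge1}\min\big\{2^{-n},\big(m(\Delta_n(t))-2^{-n}\big)^+\big\}.$$

We claim that, if $m$ is concentrated on the maximisers of $u(\mu,\cdot)$, then
$$8\int d(m,t)\,d\mu(t)\ge\mu(\{s\})\qquad\text{for all }s\in\Gamma. \tag{3.3}$$
Suppose that $\alpha=\mu(\{s\})>0$, so that $u(\mu,s)>0$. If $t$ is a maximiser, some term of $u(\mu,t)$ is positive and at least as large as the corresponding term of $u(\mu,s)$. So $t$ lies in a cylinder $\Delta$ with $\mu(\Delta)>4|\Delta|$ and $\mu(\Delta)\ge\alpha$.

The maximal cylinders with these two properties are disjoint, carry all of $m$, and satisfy $\sum|\Delta|\le1/4$. Hence those among them with $m(\Delta)\ge2|\Delta|$ have total $m$-measure at least $1/2$. For such a $\Delta$, take the least $n\ge1$ with $2\cdot2^{-n}\le m(\Delta)$. For $t\in\Delta$ we have $\Delta_n(t)\supseteq\Delta$, and so $d(m,t)\ge2^{-n}\ge m(\Delta)/4$. Summing over these cylinders gives $\int d(m,t)\,d\mu(t)\ge\alpha/8$, which is (3.3).

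Now take $I=\{1,2\}$, $E_1=\mathcal M\times\mathbb R^\Gamma$, $E_2=\mathcal M$, and
$$X_1=\{(\mu,a):\mu\in\mathcal P,\ 0\le a_s\le\mu(\{s\})\text{ for all }s\in\Gamma\},\qquad X_2=\mathcal P.$$
These sets are compact and convex, since $\mu\mapsto\mu(\{s\})$ is affine and upper semicontinuous. Let $D_i\equiv X_i$ and $\eta_i(y,x)=y-x$. Let $Y_1=\mathbb R^\Gamma$ and $Y_2=\mathbb R$, with the coordinatewise order on their product. For $x=((\mu,a),m)$, put
$$\langle T_1(x),(\nu,b)\rangle=\Big(8\int d(m,t)\,d\nu(t)-b_s\Big)_{s\in\Gamma},\qquad\langle T_2(x),\nu\rangle=-\int u(\mu,t)\,d\nu(t).$$
Both mappings are continuous, because compact subsets of $\mathcal M$ are norm bounded. All hypotheses of Theorem 3.1 hold, with a cube as $Q_1$, except that $Q_1$ is not metrisable.

Suppose that $x$ is a Pareto solution. The second inequality forces $m$ to be concentrated on the maximisers of $u(\mu,\cdot)$, so (3.3) holds. By repeatedly choosing a half-cylinder of least $m$-measure, we find $r\in\Gamma$ with $d(m,r)=0$. Let $y_1=(\delta_r,\mathbf 1_{\{r\}})\in X_1$. By (3.3), every coordinate of $\langle T_1(x),y_1-x_1\rangle$ is nonpositive, and the coordinate $r$ is at most $-1$. This is a contradiction.

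In the remaining examples, $I=\{1\}$, $D(x)\equiv X$ and $Y=\mathbb R^2$. Both satisfy all hypotheses of [**13**, Theorem 3.1], and neither has a Pareto solution.

**EXAMPLE 3.2.** Closedness in (iii) of Theorem 3.1 cannot be replaced by upper semicontinuity of $M(x)=Y\setminus(-\operatorname{int}C(x))$. Let $X=[-1,1]$, $\eta(y,x)=y-x$ and $\langle T(x),h\rangle=(2xh,h)$. For $x\ne0$, let $\ell(x)$ be the largest integer power of $2$ not exceeding $|x|$. Put
$$C(0)=\mathbb R^2_+,\qquad C(x)=\{z:z_1\ge0,\ z_1+\ell(x)z_2\ge0\}\quad(x\neq0).$$
For each $x$ we have $C(x')\supseteq C(x)$ for all $x'$ near $x$, so $M$ is upper semicontinuous. However, $\langle T(x),y-x\rangle\in-C(x)\setminus\{0\}$ for $y=-1$ when $x\ge0$, and for $y=1$ when $x<0$.

**EXAMPLE 3.3.** Condition (iv) of Theorem 3.1 cannot be replaced by the L-$\eta$-condition of [**13**], even with $-C\setminus\{0\}$ in place of $-\operatorname{int}C$. Identify $X=[0,1]$ with a segment in $E=\mathbb R^2$. Let $T(x)$ be the identity and $C(x)\equiv\mathbb R_+^2$. Put
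$$R=\big([0,\tfrac12]\times\{1\}\big)\cup\big([\tfrac12,1]\times\{\tfrac12\}\big),\qquad\eta(y,x)=\big(\operatorname{dist}((x,y),R),\,-|x-y|\big).$$
Suppose that $x=\sum_j\alpha_jy_j$ is a convex combination with all $\alpha_j>0$, and that $\sum_j\alpha_j\eta(y_j,x)\in-C$. Then every $(x,y_j)$ lies in $R$. This forces $x=y_j=1/2$ for all $j$, so the sum is $0$. Thus the sum never lies in $-C\setminus\{0\}$. Nevertheless, each $x$ admits $y\ne x$ with $(x,y)\in R$, and then $\eta(y,x)\in-C\setminus\{0\}$.
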